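# A Study on How Much Outdated Feedback Average Consensus Tolerates When the Delays Are Not Synchronized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average consensus can be accelerated by replacing a fraction $\mathsf k$ of the Laplacian feedback with an outdated copy. For $\mathsf k\le 1/2$, this is known to be stable for every constant delay common to the network. We ask how large $\mathsf k$ may be when each agent, or each link, has its own bounded time-varying delay, with no restriction on the bound or on the rate of variation. We find the critical value of $\mathsf k$ for every connected undirected weighted graph, and show that its worst case over graphs with $N$ nodes has order $1/\ln N$. With agent delays, every $\mathsf k<1/(1+2\ln N)$ is safe, and for $N$ a power of two the term $2\ln N$ cannot be reduced below $\log_2N$. With link delays, every $\mathsf k<1/(1+211\ln N)$ is safe; to show this we prove a time-resolved form of the localization theorem for electrical flows. On the unweighted ring, both critical values are asymptotic to $\sqrt{\pi\mathrm e/8}/\ln N$, and periodic sample-and-hold memories already cause divergence at a fraction of this order. We illustrate the results on a five-agent network.

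## I. Introduction

In average consensus, networked agents use their disagreements with their neighbors to compute the mean of their reference inputs [1], [2]. Several studies have found that old disagreements can speed up this computation. Cao and Ren [3] weight current and outdated feedback equally, while [4] and [5] delay all of the feedback. Moradian and Kia [6] unify these schemes by giving the outdated term a weight $\mathsf k$, the *split factor*. A discrete-time counterpart of fully delayed feedback is studied in [7]. According to [6], the value $\mathsf k=1/2$ separates two regimes: up to this value every delay is admissible, on every connected undirected graph. On this basis, [6] singles out $\mathsf k=1/2$ as a choice that is both fast and robust.

That conclusion concerns one constant delay shared by the whole network. However, the outdated values are kept in separate memories, and their ages need not be equal or constant. It is natural to ask what becomes of the threshold $1/2$ in this case.

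The literature on nonuniform delays addresses two other situations. When all of the feedback is delayed, convergence is obtained by limiting the size of the delays [8], [9]. When only the neighbors' states are delayed, all bounded delays are tolerated, but the average is generally lost [10]. The split algorithm preserves the average, and a small split factor makes it stable for delays of every size. The issue is how small the factor must be, and whether this depends on the network.

In this paper, we show that no positive split factor works for all networks, but that the loss is only logarithmic in the number of agents, whatever the topology and the weights. We first express the critical split factor through the heat kernel of the graph. This criterion is in the spirit of the Chazan–Miranker condition for asynchronous iterations [11] and the structured small-gain theorem of Khammash and Pearson [12]. Our main work is to estimate it, and to show that ordinary sample-and-hold memories produce a loss of the same order.

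The closest mathematical result concerns electrical flows. Schild, Rao and Srivastava [13] bounded the norm of the entrywise absolute value of the transfer current matrix by $O(\ln^2N)$. Gurel-Gurevich, Nachmias and Sachdeva [14] improved this to $2\ln N$. From [14] we borrow the idea of splitting a heat kernel at half time and estimating the factors by entropy dissipation. It applies directly to agent delays. Link delays require a stronger type of inequality, in which the absolute value is taken before integrating over time. We obtain it by following the joint entropy of a time-changed random walk and its clock.

*Organization:* Section II fixes the notation, and Section III states the problem. Section IV contains the main results, Section V an example, and Section VI the conclusions. The appendices prove the estimates for link delays and for the ring.

## II. Notations and Preliminaries

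Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph with $N\ge2$ nodes and edge weights $a_e=a_{ij}>0$. We set $a_{ij}=0$ for non-adjacent nodes. The graph is *unweighted* if every $a_e=1$. The vector $\boldsymbol\delta_i$ is the $i$th unit vector, $\mathbf J=\frac1N\mathbf 1\mathbf 1^\top$, and $\|\cdot\|$ is the Euclidean or spectral norm.

For an arbitrarily oriented edge $e=\{i,j\}$, let $\mathbf d_e=\sqrt{a_e}(\boldsymbol\delta_i-\boldsymbol\delta_j)^\top$. These rows form the matrix $\mathbf D$, and the Laplacian is $\mathbf L=\mathbf D^\top\mathbf D$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, with orthonormal eigenvectors $\boldsymbol\phi_l$.

The *heat kernel* $\mathbf P_t=\mathrm e^{-t\mathbf L}$ has entries $p_t(i,j)$ and columns $\mathbf p_t^i$. It is symmetric and doubly stochastic, has positive entries for $t>0$, and tends to $\mathbf J$. It is the transition matrix of the random walk that jumps from $i$ to $j$ at rate $a_{ij}$.

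For $\mathbf q\in\mathbb R_{\ge0}^N$ and $e=\{i,j\}$, we define, with $0/0=0$,
$$
m_e(\mathbf q)=\frac{q_i+q_j}{2},\qquad \mathcal I(\mathbf q)=\sum_{e\in\mathcal E}\frac{(\mathbf d_e\mathbf q)^2}{m_e(\mathbf q)}.
$$
The logarithmic mean of two positive numbers is at most their arithmetic mean. Hence, when $\mathbf q$ has positive entries,
$$
\mathcal I(\mathbf q)\le\sum_{e}(\mathbf d_e\mathbf q)(\mathbf d_e\ln\mathbf q)=(\ln\mathbf q)^\top\mathbf L\mathbf q, \tag{1}
$$
where the logarithm acts entrywise.

## III. Problem Definition

The algorithm of [6], with gain $\alpha>0$ and reference inputs $\mathbf r$, is
$$
\dot{\mathbf x}(t)=-\alpha(1-\mathsf k)\mathbf L\mathbf x(t)-\alpha\mathsf k\,\mathbf L\mathbf x(t-\tau)+\dot{\mathbf r}(t),\qquad \mathbf x(0)=\mathbf r(0). \tag{2}
$$
We consider $\mathsf k\in(0,1)$, measure time in units of $1/(\alpha(1-\mathsf k))$, and put $\beta=\mathsf k/(1-\mathsf k)$. To give each memory its own delay, we factor $\mathbf L=\mathbf B\mathbf C$ and study
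$$
\dot{\mathbf x}=-\mathbf L\mathbf x-\beta\mathbf B\mathbf w+\dot{\mathbf r},\qquad w_c(t)=(\mathbf C\mathbf x)_c\big(t-\tau_c(t)\big),\qquad \mathbf x(0)=\mathbf r(0). \tag{3}
$$
There are two natural cases.

- *Agent delays:* $(\mathbf B,\mathbf C)=(\mathbf L,\mathbf I)$ and $c\in\mathcal V$. Each agent broadcasts a mixture of its current state and an old one.
- *Link delays:* $(\mathbf B,\mathbf C)=(\mathbf D^\top,\mathbf D)$ and $c\in\mathcal E$. Each link uses a mixture of its current disagreement and an old one.

Both reduce to (2) for a common constant delay, and both preserve $\mathbf 1^\top\mathbf x=\mathbf 1^\top\mathbf r$.

We call $\mathsf k$ *safe* if, for all static inputs, all bounded piecewise continuous delays $\tau_c\ge0$, and all bounded Borel histories on $t<0$, the state converges to $\mathsf r^{\rm avg}\mathbf 1=\mathbf J\mathbf r$.

Let $\mathbf z=\mathbf x-\mathsf r^{\rm avg}\mathbf 1$ and $\mathbf y=\mathbf C\mathbf z$. Suppose the inputs are static and the delays are at most $h$. Since $\mathbf B\mathbf C\mathbf 1=\mathbf 0$, for $t\ge h$ we have
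$$
\dot{\mathbf z}=-\mathbf L\mathbf z-\beta\mathbf B\tilde{\mathbf w},\qquad 
\mathbf y(t)=\mathbf C\mathbf P_{t-h}\mathbf z(h)-\beta\int_h^t\mathbf G(t-s)\tilde{\mathbf w}(s)\,\mathrm ds, \tag{4}
$$
where $\tilde w_c(t)=y_c(t-\tau_c(t))$ and
$$
\mathbf G(t)=\mathbf C\mathbf P_t\mathbf B=\sum_{l=2}^N\lambda_l\mathrm e^{-\lambda_lt}\boldsymbol\psi_l\boldsymbol\psi_l^\top. \tag{5}
$$
The vectors $\boldsymbol\psi_l$ are orthonormal. They equal $\boldsymbol\phi_l$ for agent delays and $\mathbf D\boldsymbol\phi_l/\sqrt{\lambda_l}$ for link delays.

Standard arguments show that neither time variation alone nor unequal delays alone lower the threshold $1/2$.

**Lemma III.1 (Common or constant delays).** *Let $\mathsf k<1/2$ and let the inputs be static. If the delays all equal one bounded function, or if they are all constant, then $\mathbf z(t)\to\mathbf 0$.*

*Proof.* Here $\beta<1$. With a common delay, each mode obeys $\dot z_l=-\lambda_lz_l-\beta\lambda_lz_l(t-\tau(t))$ and decays by Halanay's inequality.

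For constant delays, (5) shows that convolution with $\mathbf G$ has $L^2$ gain at most one. Then (4) gives $\|\mathbf y\|_{L^2[h,t]}\le c_0+\beta\|\mathbf y\|_{L^2[h,t]}$, with $c_0$ independent of $t$. Thus $\mathbf y$, $\mathbf z$ and $\dot{\mathbf z}$ are square integrable, and $\mathbf z\to\mathbf 0$. ∎

Our objective is to find the safe split factors when both effects are present, and to determine how they depend on the size of the network.

## IV. Outdated Feedback Under Unsynchronized Delays

We define the symmetric nonnegative matrix $\mathbf M$ and the *variation gain* $\Gamma$ by
$$
M_{cc'}=\int_0^\infty|G_{cc'}(t)|\,\mathrm dt,\qquad \Gamma=\|\mathbf M\|. \tag{6}
$$
We write $\Gamma_{\rm A}$ for agent delays and $\Gamma_{\rm L}$ for link delays. For agent delays, $M_{ij}$ is the total variation of $t\mapsto p_t(i,j)$.

For adjacent nodes, or adjacent edges, $G_{cc'}(0)\neq0$. Therefore $\mathbf M$ is irreducible, and there is a unit vector $\mathbf v$ with positive entries such that $\mathbf M\mathbf v=\Gamma\mathbf v$.

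**Theorem IV.1 (Critical split factor).** *For either type of delay, let $\bar{\mathsf k}=1/(1+\Gamma)$.*

*(a) Every $\mathsf k<\bar{\mathsf k}$ is safe, and the convergence is exponential. If the inputs are dynamic with $\dot{\mathbf r}$ bounded, the tracking error $\mathbf z$ is bounded.*

*(b) For every $\mathsf k>\bar{\mathsf k}$, there are static inputs and bounded piecewise continuous delays for which $\mathbf x$ is unbounded, whatever the history.*

*Proof.* (a) Since $\beta\Gamma<1$, there are $\epsilon\in(0,\lambda_2)$ and $\gamma<1$ such that, for every $c$,
$$
\beta\mathrm e^{\epsilon h}\sum_{c'}v_{c'}\int_0^\infty \mathrm e^{\epsilon s}|G_{cc'}(s)|\,\mathrm ds\le\gamma v_c .
$$
Let $Y(t)=\max_c\max_{0\le s\le t}\mathrm e^{\epsilon s}|y_c(s)|/v_c$. As $\mathbf z(h)\perp\mathbf 1$, (4) gives $Y(t)\le c_0+\gamma Y(t)$, with $c_0$ independent of $t$. Hence $\mathbf y$ decays exponentially. So does $\mathbf z$, because $\mathbf C$ is injective on $\mathbf 1^\perp$.

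A bounded $\dot{\mathbf r}$ adds to $\dot{\mathbf z}$ a bounded forcing term orthogonal to $\mathbf 1$. The same estimate with $\epsilon=0$ then bounds $\mathbf z$.

(b) Choose $\mathbf x(0)\perp\mathbf 1$ such that no entry of $\mathbf C\mathbf x(0)$ vanishes. Then $\mathbf z=\mathbf x$. Initially use $\tau_c(t)=t$, so that $\dot{\mathbf x}=-\mathbf L(\mathbf x+\beta\mathbf x(0))$. This solution tends to $-\beta\mathbf x(0)$. We can therefore end the initial stage at a time $t_0$ by which every $y_c$ has taken all values in $[-av_c,av_c]$, for some $a>0$.

Fix $\gamma\in(1,\beta\Gamma)$ and $K\ge\max\{\|\mathbf x(t_0)\|/a,\ \beta\|\mathbf B\|/\lambda_2\}$. Choose $\ell\ge t_0$ so large that
$$
\beta\sum_{c'}v_{c'}\int_0^\ell|G_{cc'}(s)|\,\mathrm ds-K\|\mathbf C\|\mathrm e^{-\lambda_2\ell}\ge\gamma v_c\quad\text{for all }c. \tag{7}
$$
Each later stage consists of one slot of length $\ell$ for every pair $(c,\sigma)$ with $\sigma=\pm1$. Let $T$ be the length of such a stage.

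Suppose that a stage begins with $\|\mathbf x\|\le Ka$, and that every $y_c$ covered $[-av_c,av_c]$ during the preceding stage. In the slot $(c,\sigma)$, ending at time $t_1$, set
$$
w_{c'}(s)=-\sigma a\,v_{c'}\operatorname{sign}G_{cc'}(t_1-s)\quad\text{for all }c'.
$$
These signals are piecewise constant, since $\mathbf G$ is analytic. Their values were taken by $y_{c'}$ in the preceding stage, so they are produced by piecewise continuous delays of size at most $2T$.

Since $\|\mathbf w\|\le a$ and $\mathbf x\perp\mathbf 1$, the choice of $K$ keeps $\|\mathbf x\|\le Ka$ throughout the stage. Variation of constants over the slot, together with (7), gives $\sigma y_c(t_1)\ge\gamma av_c$. By continuity, every $y_c$ covers $[-\gamma av_c,\gamma av_c]$ during this stage. The hypothesis thus holds for the next stage with $\gamma a$ in place of $a$, and induction completes the proof. ∎

The integral in (6) runs over all time scales of the graph, and their range can be arbitrarily large even for fixed $N$. Our main result bounds the variation gain independently of the weights.

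**Theorem IV.2 (Split factors that are safe on every graph).** *Every connected undirected weighted graph satisfies*
$$
\Gamma_{\rm A}\le2\ln N,\qquad \Gamma_{\rm L}\le211\ln N .
$$
*Hence every $\mathsf k<1/(1+2\ln N)$ is safe for agent delays, and every $\mathsf k<1/(1+211\ln N)$ is safe for link delays.*

*Proof.* For agent delays, $\mathbf G(2t)=\mathbf P_t\mathbf D^\top\mathbf D\mathbf P_t$, so $G_{ij}(2t)=\sum_e(\mathbf d_e\mathbf p_t^i)(\mathbf d_e\mathbf p_t^j)$. Therefore
$$
\Gamma_{\rm A}=\mathbf v^\top\mathbf M\mathbf v\le2\int_0^\infty\sum_e\Big(\sum_iv_i|\mathbf d_e\mathbf p_t^i|\Big)^2\mathrm dt .
$$
Double stochasticity gives $\sum_im_e(\mathbf p_t^i)=1$ for each edge $e$. The Cauchy–Schwarz inequality with these weights yields
$$
\Gamma_{\rm A}\le2\sum_iv_i^2\int_0^\infty\mathcal I(\mathbf p_t^i)\,\mathrm dt .
$$
By (1), $\mathcal I(\mathbf p_t^i)$ is at most the time derivative of the entropy $-\sum_jp_t(i,j)\ln p_t(i,j)$. This entropy increases from $0$ to $\ln N$, which proves the first bound. The second bound is proved in Appendix A. ∎

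**Remark IV.1 (Time-resolved localization).** For link delays, $\int_0^\infty\mathbf G(t)\,\mathrm dt=\mathbf D\mathbf L^{\dagger}\mathbf D^\top$ is the transfer current matrix. With entrywise absolute values, the theorem of [14] and Theorem IV.2 read, respectively,
$$
\Big\|\,\Big|\int_0^\infty\mathbf D\mathbf P_t\mathbf D^\top\mathrm dt\Big|\,\Big\|\le2\ln N,\qquad 
\Big\|\int_0^\infty\big|\mathbf D\mathbf P_t\mathbf D^\top\big|\,\mathrm dt\Big\|\le211\ln N .
$$
Thus logarithmic localization does not depend on cancellation between different times. We have not optimized the constant $211$.

Next, we show that the logarithm is necessary, and that the critical factor for agent delays is below $1/2$ as soon as $N\ge3$.

**Theorem IV.3 (Lower bounds on the variation gain).**

*(a) Every graph has $\Gamma_{\rm A}\ge2(1-1/N)$, that is, $\bar{\mathsf k}\le N/(3N-2)$ for agent delays. Equality holds for complete graphs with equal weights.*

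*(b) For $N=2^n$, the supremum of $\Gamma_{\rm A}$ over weighted hypercubes is at least $\log_2N$.*

*(c) For the unweighted ring, $\Gamma_{\rm A}=\Gamma_{\rm L}=\big(\sqrt{8/(\pi\mathrm e)}+o(1)\big)\ln N$ as $N\to\infty$.*

*(d) For each $\Delta$, we have $\Gamma_{\rm A}\to\infty$ as $N\to\infty$, uniformly over connected unweighted graphs of maximum degree at most $\Delta$.*

*Proof.* The gain $\Gamma_{\rm A}$ is at least the average row sum of $\mathbf M$. Moreover, for any times $t_0<\dots<t_n$,
$$
\sum_jM_{ij}=\int_0^\infty\|\partial_t\mathbf p_t^i\|_1\,\mathrm dt\ge\sum_{m=1}^n\|\mathbf p_{t_m}^i-\mathbf p_{t_{m-1}}^i\|_1. \tag{8}
$$

(a) Take $t_0=0$ and let $t_1\to\infty$. On a complete graph with equal weights every $p_t(i,j)$ is monotone in $t$, so every row sum equals $2(1-1/N)$.

(b) On $\{0,1\}^n$, give the edges in direction $m$ the weight $\epsilon^m$. The coordinates of the random walk are independent, and coordinate $m$ differs from its initial value with probability $(1-\mathrm e^{-2\epsilon^mt})/2$. Put $t_0=0$ and $t_m=\epsilon^{-m-1/2}$ for $m\ge1$. As $\epsilon\to0$, $\mathbf p_{t_m}^i$ tends to the uniform law on the subcube through $i$ spanned by the first $m$ directions. Consecutive limits are at $\ell^1$ distance one, and (8) gives the claim.

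(c) With the cyclic orientation, $\mathbf D$ is circulant, so $\mathbf D\mathbf P_t\mathbf D^\top=\mathbf P_t\mathbf L$. The two gains therefore coincide and equal the common row sum in (8). This sum is evaluated in Lemma B.1(b).

(d) We first recall the standard estimate
$$
\max_jp_t(i,j)\le\max\{2/N,\ 2t^{-1/3}\}. \tag{9}
$$
Let $\mu$ be the left side and suppose $\mu>2/N$. Fewer than $2/\mu<N$ nodes have $p_t(i,j)>\mu/2$. Hence a path with fewer than $2/\mu$ edges joins a maximizer to a node of value at most $\mu/2$. Cauchy–Schwarz along this path gives
$$
\mu^3/8\le(\mathbf p_t^i)^\top\mathbf L\mathbf p_t^i\le\max_{\lambda\ge0}\lambda\mathrm e^{-2\lambda t}\le1/t,
$$
which proves (9).

Now set $t_0=0$, $R_m=\lceil4\Delta t_m\rceil$, $V_m=(\Delta+1)^{R_m}$ and $t_{m+1}=(8V_m)^3$. The ball of radius $R_m$ about $i$ has at most $V_m$ nodes. The walk makes at most $\Delta t_m$ jumps on average by time $t_m$, so $\mathbf p^i_{t_m}$ gives this ball mass at least $3/4$. If $N\ge8V_m$, then by (9) $\mathbf p^i_{t_{m+1}}$ gives it mass at most $1/4$. The two laws are then at $\ell^1$ distance at least one. By (8), $\Gamma_{\rm A}\ge n$ whenever $N\ge8V_{n-1}$. ∎

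The delays used in Theorem IV.1(b) may return to older and newer values in any order. One might suspect that the logarithmic loss is caused by this freedom. We therefore consider agents that simply copy their state into a memory and hold it until the next refresh.

Given offsets $\theta_i\in\mathbb R$ and $T>2\max_i|\theta_i|$, let agent $i$ refresh its memory at the times
$$
(n+\tfrac12)T+(-1)^n\theta_i,\qquad n\in\mathbb Z. \tag{10}
$$
Thus each agent is alternately late and early with respect to a common clock. This is (3) with agent delays, where $\tau_i(t)$ is the time since the last refresh. The history determines the initial contents of the memories.

**Theorem IV.4 (Divergence under periodic sample-and-hold).** *Let $S_{ij}=p_{|\theta_i-\theta_j|}(i,j)$, and let $\Sigma$ be the largest eigenvalue of $\mathbf S-\mathbf J$. If $\mathsf k>1/(1+\Sigma)$, then for all sufficiently large $T$ the schedule (10) gives an unbounded solution for some static inputs and some history. Moreover, the following hold.*

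*(a) Unless $\mathcal G$ is complete with equal weights, $\Sigma>1$ can be obtained with a single, arbitrarily small, nonzero offset. In particular, $\mathsf k=1/2$ can diverge.*

*(b) For $N=2^n$, the supremum of $\Sigma$ over weighted hypercubes and offsets is at least $\frac12\log_2N$.*

*(c) On the unweighted ring, there are offsets with $\Sigma\ge c_1\ln N$, where $c_1>0$ is an absolute constant.*

*Proof.* We use the state $\boldsymbol\xi=(\mathbf I-\mathbf J)(\mathbf x+\beta\mathbf w)$, $\mathbf b=\mathbf x-\mathbf w$. Its initial value can be any point of $\mathbf 1^\perp\times\mathbb R^N$. Between refreshes, $\dot{\boldsymbol\xi}=\dot{\mathbf b}=-\mathbf L\boldsymbol\xi$. A refresh by agent $i$ adds $q_i(\mathbf I-\mathbf J)\boldsymbol\delta_i$ to $\boldsymbol\xi$, where $q_i=\beta b_i$, and then resets $b_i$ to zero.

As $T\to\infty$, the linear transition map over $[0,T]$ converges to a map with range in $\{\boldsymbol\xi=\mathbf 0\}$. We compute this limit on an initial state $(\mathbf 0,\mathbf b)$. Let $A_{ij}=p_{\theta_i-\theta_j}(i,j)$ if $\theta_i>\theta_j$, and $A_{ij}=0$ otherwise. Then $\mathbf S=\mathbf I+\mathbf A+\mathbf A^\top$.

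Before agent $i$ refreshes, the earlier refreshes change $b_i$ by $(\mathbf A\mathbf q)_i$. Hence $\mathbf q=\beta(\mathbf b+\mathbf A\mathbf q)$. After its refresh, $b_i$ moves from zero to the limit $(\mathbf J\mathbf q-\mathbf q-\mathbf A\mathbf q)_i$. Since $\mathbf A$ is nilpotent, we can define
$$
\mathbf X=(\mathbf I-\beta\mathbf A)^{-1},\qquad \mathbf Z=(1+\beta)\mathbf I-\beta\mathbf J\succ0 .
$$
The limit map is then
$$
\mathbf b\mapsto-\beta(\mathbf I+\mathbf A-\mathbf J)\mathbf X\mathbf b=-(\mathbf Z\mathbf X-\mathbf I)\mathbf b .
$$

On $[T,2T]$ the offsets change sign, which replaces $\mathbf X$ by $\mathbf X^\top$. The limit map over a full period is therefore similar to $\mathbf U^\top\mathbf U$, where $\mathbf U=\mathbf Z^{1/2}\mathbf X\mathbf Z^{1/2}-\mathbf I$. As in the classical analysis of symmetric over-relaxation, expanding the product gives
$$
\mathbf U\mathbf U^\top-\mathbf I=\mathbf Z^{1/2}\mathbf X\big[\mathbf Z-\mathbf X^{-1}-\mathbf X^{-\top}\big]\mathbf X^\top\mathbf Z^{1/2}.
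$$
The bracket equals $\beta(\mathbf S-\mathbf J)-\mathbf I$. It has a positive eigenvalue because $\beta\Sigma>1$, and hence $\|\mathbf U\|>1$. By continuity of eigenvalues, the period map has spectral radius greater than one for all large $T$. Some state trajectory is thus unbounded. So is $\mathbf x$, because $\mathbf w$ consists of past values of $\mathbf x$.

(a) There are distinct nodes $i,j,l$ with $a_{ij}>a_{il}$. For small $\theta>0$, it follows that $p_\theta(i,j)>p_\theta(i,l)$. Take $\theta_i=\theta$ and all other offsets zero. For $\mathbf u=\boldsymbol\delta_j-\boldsymbol\delta_l+\epsilon\boldsymbol\delta_i$,
$$
\mathbf u^\top(\mathbf S-\mathbf J-\mathbf I)\mathbf u=2\epsilon\big(p_\theta(i,j)-p_\theta(i,l)\big)-\epsilon^2/N,
$$
which is positive for small $\epsilon>0$.

For the other two statements, testing $\mathbf S-\mathbf J$ on $\mathbf 1$ gives
$$
\Sigma\ge\frac1N\sum_{i\ne j}S_{ij}. \tag{11}
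$$

(b) Use the weights and the times $t_m$ from Theorem IV.3(b). Give node $(i_1,\dots,i_n)$ the offset $\sum_mi_mt_m$. If $m$ is the last coordinate in which $i$ and $j$ differ, then $|\theta_i-\theta_j|/t_m\to1$ and $S_{ij}\to2^{-m}$ as $\epsilon\to0$. Each $i$ has $2^{m-1}$ such nodes $j$, so the right side of (11) tends to $n/2$.

(c) Number the nodes $0,\dots,N-1$ around the ring. If $i=\sum_mi_m2^m$ in binary, let $\theta_i=\sum_mi_m4^m$. When the highest digit in which $i$ and $j$ differ is $m$,
$$
|i-j|<2^{m+1},\qquad \tfrac23\,4^m\le|\theta_i-\theta_j|\le\tfrac43\,4^m .
$$
Lemma B.1(a) then gives $S_{ij}\ge c_22^{-m}$.

If $2^{m+1}\le N$, there are at least $N/2^{m+2}$ complete dyadic blocks of length $2^{m+1}$. Each contains $2\cdot4^m$ ordered pairs whose highest differing digit is $m$. Thus each of these $\lfloor\log_2N\rfloor$ values of $m$ contributes at least $c_2/2$ to (11). ∎

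Sample-and-hold delays are covered by Theorem IV.2. Their worst-case critical split factor therefore also has order $1/\ln N$.

**Remark IV.2 (Selecting $\mathsf k$ without synchronization).** Theorem IV.2 gives a safe split factor from an upper bound on $N$ alone. Safety, however, limits the acceleration. By [6, Lemma IV.2], the rate of (2) is at most
$$
(1-\mathsf k)\Big(1+1\big/W_0\big(\tfrac{1-\mathsf k}{\mathsf k\,\mathrm e}\big)\Big)
$$
times the delay-free rate, where $W_0$ is the principal branch of the Lambert function. A safe factor satisfies $(1-\mathsf k)/\mathsf k\ge\Gamma$, so its speed-up in (2) is at most $1+1/W_0(\Gamma/\mathrm e)$. On rings this is $1+(1+o(1))/\ln\ln N$. For agent delays, it tends to one along every growing sequence of unweighted graphs of bounded degree.

## V. Numerical Example

We take the five-agent unweighted graph of [6], in which agent 1 is joined to every node of the cycle $2,3,4,5$. Its Laplacian eigenvalues are $0,3,3,5,5$, and its heat kernel is as follows.

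| Entry | $p_t(i,j)$ |
|---|---|
| $i=j=1$ | $\frac15+\frac45\mathrm e^{-5t}$ |
| $i=j\ne1$ | $\frac15+\frac12\mathrm e^{-3t}+\frac3{10}\mathrm e^{-5t}$ |
| $i,j$ adjacent | $\frac15-\frac15\mathrm e^{-5t}$ |
| $i,j$ opposite on the cycle | $\frac15-\frac12\mathrm e^{-3t}+\frac3{10}\mathrm e^{-5t}$ |

All four functions are monotone, so every row of $\mathbf M$ sums to $8/5$. By Theorem IV.1, the critical split factor for agent delays is exactly $5/13\approx0.385$.

For sample-and-hold memories, let $\theta_2=\theta_3=1/4$ and let the other offsets be zero. Testing $\mathbf S-\mathbf J$ on $(0,1,-1,-1,1)^\top$ gives
$$
\Sigma\ge1+\tfrac12\big(\mathrm e^{-3/4}-\mathrm e^{-5/4}\big)>1.09 .
$$
By Theorem IV.4, each $\mathsf k\in[0.48,1)$ is unstable under this schedule when the refresh period is long enough. With a common constant delay, $\mathsf k=0.5$ is stable on this graph however long the delay is.

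## VI. Conclusion

We determined how much of the Laplacian feedback may be outdated when agents or links have arbitrary bounded delays of their own. The threshold $1/2$ is replaced by $1/(1+\Gamma)$, whose worst case over connected undirected graphs with $N$ nodes has order $1/\ln N$. This order occurs on rings, and periodic sample-and-hold memories suffice to produce it.

Our divergent examples use long delays, and we have not determined the threshold under a prescribed delay bound or the behavior at $\mathsf k=\bar{\mathsf k}$. For $N$ a power of two, the supremum of $\Gamma_{\rm A}$ lies between $\log_2N$ and $2\ln N\approx1.39\log_2N$. Whether the lower value is exact remains open.

## Appendix A: The Variation Gain for Link Delays

In this appendix, $G_{ef}(t)=\mathbf d_e\mathbf P_t\mathbf d_f^\top$ for $t\ge0$, and $G_{ef}(t)=0$ for $t<0$. Given $\eta>0$, fix a smooth probability density $\zeta\le2/\eta$ supported in $[0,\eta]$, and put $G^\eta_{ef}=G_{ef}*\zeta*\zeta$.

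The first lemma controls any window of time scales. The second shows that, for edges of comparable weight, only a window of ratio polynomial in $N$ matters.

**Lemma A.1 (Bound on a time window).** *For $0<\eta\le T$ and every unit vector $\mathbf v\in\mathbb R^{\mathcal E}_{\ge0}$,*
$$
\sum_{e,f}v_ev_f\int_0^T|G^\eta_{ef}(t)|\,\mathrm dt\le4\ln\frac{4N^2T}{\eta}.
$$

*Proof.* Give node $i$ the mass $\nu_i=\frac1N+\frac12\sum_{e\ni i}v_e^2$, and let $\boldsymbol\Omega=\operatorname{Diag}(\nu_i)$. Then $1/N\le\nu_i\le1$ and $\sum_i\nu_i=2$. Also,
$$
\sum_ev_e^2\,m_e(\mathbf q)\le\sum_j\nu_jq_j\quad\text{for all }\mathbf q\ge\mathbf 0. \tag{12}
$$

Let $Y_u$ be the Markov chain with generator $-\boldsymbol\Omega^{-1}\mathbf L$. Its clock $\Theta_u=\int_0^u\nu_{Y_r}^{-1}\,\mathrm dr$ lies in $[u,Nu]$. Define a matrix of nonnegative measures by
$$
\mathbf Q_u(\mathrm dt)_{ij}=\nu_j^{-1}\Pr(Y_u=j,\ \Theta_u\in\mathrm dt\mid Y_0=i).
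$$
By the Feynman–Kac formula, its Laplace transform is
$$
\hat{\mathbf Q}_u(s)=\exp\!\big(-u\boldsymbol\Omega^{-1}(s\mathbf I+\mathbf L)\big)\boldsymbol\Omega^{-1}.
$$
This matrix is symmetric. For $s>0$ it satisfies
$$
(s\mathbf I+\mathbf L)^{-1}=2\int_0^\infty\hat{\mathbf Q}_{2u}(s)\,\mathrm du=2\int_0^\infty\hat{\mathbf Q}_u(s)\,\boldsymbol\Omega\,\hat{\mathbf Q}_u(s)\,\mathrm du. \tag{13}
$$

Let $\mathbf q^i(u,t)=(\mathbf Q_u*\zeta)(t)\boldsymbol\delta_i$. This vector is nonnegative and is supported in $u\le t\le Nu+\eta$. Its transform shows that it is smooth and solves
$$
\boldsymbol\Omega\,\partial_u\mathbf q^i+\partial_t\mathbf q^i+\mathbf L\mathbf q^i=\mathbf 0,\qquad \mathbf q^i(0,t)=\zeta(t)\boldsymbol\delta_i/\nu_i. \tag{14}
$$
In particular, $\sum_j\nu_j\int q^i_j(u,t)\,\mathrm dt=1$ for every $u$.

Inverting the transform in (13) gives
$$
G_{ef}^\eta=2\sum_i\nu_i\int_0^\infty\big(\mathbf d_e\mathbf q^i(u,\cdot)\big)*\big(\mathbf d_f\mathbf q^i(u,\cdot)\big)\,\mathrm du .
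$$
For $t\le T$, only $u\le T/2$ contributes. We apply Young's inequality to the convolution, and then Cauchy–Schwarz in $(e,t)$ together with (12):
$$
\begin{aligned}
\sum_{e,f}v_ev_f\int_0^T|G_{ef}^\eta|\,\mathrm dt
&\le2\sum_i\nu_i\int_0^{T/2}\Big(\sum_ev_e\int|\mathbf d_e\mathbf q^i|\,\mathrm dt\Big)^2\mathrm du\\
&\le2\sum_i\nu_i\int_0^{T/2}\!\!\int\mathcal I(\mathbf q^i)\,\mathrm dt\,\mathrm du .
\end{aligned} \tag{15}
$$

Fix $i$, write $\mathbf q=\mathbf q^i$, and let $\Phi_\epsilon(a)=(a+\epsilon)\ln(a+\epsilon)-\epsilon\ln\epsilon$. When we differentiate the integral below using (14), the term containing $\partial_t\mathbf q$ integrates to zero. Thus (1) gives
$$
\frac{\mathrm d}{\mathrm du}\sum_j\nu_j\int\Phi_\epsilon(q_j)\,\mathrm dt\le-\int\mathcal I(\mathbf q+\epsilon\mathbf 1)\,\mathrm dt .
$$
Integrate in $u$ and let $\epsilon\downarrow0$, using monotone convergence for the integral of $\mathcal I$. With $H(u)=-\sum_j\nu_j\int q_j\ln q_j\,\mathrm dt$, we obtain
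$$
\int_0^{T/2}\!\!\int\mathcal I(\mathbf q)\,\mathrm dt\,\mathrm du\le H(T/2)-H(0).
$$

At $u=0$ the entries of $\mathbf q$ are at most $2N/\eta$, so $-H(0)\le\ln(2N/\eta)$. At $u=T/2$, $\mathbf q$ is a probability density for $\nu\otimes\mathrm dt$ on a set of measure at most $NT+2\eta\le2NT$. Hence $H(T/2)\le\ln(2NT)$. Substituting into (15) and using $\sum_i\nu_i=2$ proves the lemma. ∎

**Lemma A.2 (Separation of scales).** *For all edges $e,f$ and all $\eta,T>0$,*
$$
M_{ef}\le N\sqrt{\frac{a_f}{a_e}},\qquad 
M_{ef}\le\int_0^T|G^\eta_{ef}|\,\mathrm dt+8\eta\sqrt{a_ea_f}+\frac{N^2}{4T\sqrt{a_ea_f}}. \tag{16}
$$

*Proof.* For $t\ge0$, we have $G_{ef}(t)=\sum_{l\ge2}(\mathbf d_e\boldsymbol\phi_l)(\mathbf d_f\boldsymbol\phi_l)\mathrm e^{-\lambda_lt}$. The coefficients satisfy
$$
\sum_l(\mathbf d_e\boldsymbol\phi_l)^2=2a_e,\qquad |\mathbf d_e\boldsymbol\phi_l|\le\frac{\lambda_l}{2}\sqrt{\frac N{a_e}} . \tag{17}
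$$
The first relation is Parseval's identity. For the second, write $\boldsymbol\phi=\boldsymbol\phi_l$ and $e=\{i,j\}$, and assume $\phi_i>\phi_j$. Let $\mathcal S$ be the set of nodes where $\boldsymbol\phi$ is at least $\phi_i$. Summing $\mathbf L\boldsymbol\phi=\lambda_l\boldsymbol\phi$ over $\mathcal S$ leaves only the edges that exit $\mathcal S$, each with a positive contribution. Since $\boldsymbol\phi\perp\mathbf 1$,
$$
a_e(\phi_i-\phi_j)\le\lambda_l\sum_{r\in\mathcal S}\phi_r\le\frac{\lambda_l}2\|\boldsymbol\phi\|_1\le\frac{\lambda_l}{2}\sqrt N .
$$
This proves (17).

It follows that
$$
M_{ef}\le\sum_{l\ge2}\frac{|\mathbf d_e\boldsymbol\phi_l||\mathbf d_f\boldsymbol\phi_l|}{\lambda_l}\le\frac12\sqrt{\frac N{a_e}}\sqrt{2Na_f},
$$
which gives the first bound in (16). Similarly,
$$
\int_T^\infty|G_{ef}|\,\mathrm dt\le\frac{N}{4\sqrt{a_ea_f}}\sum_{l\ge2}\lambda_l\mathrm e^{-\lambda_lT}\le\frac{N^2}{4T\sqrt{a_ea_f}} .
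$$

Finally, the total variation of $G_{ef}$ on $\mathbb R$, including its jump at zero, is at most $2\sum_l|\mathbf d_e\boldsymbol\phi_l||\mathbf d_f\boldsymbol\phi_l|\le4\sqrt{a_ea_f}$. Since $\zeta*\zeta$ is a probability density on $[0,2\eta]$, we get $\|G_{ef}-G^\eta_{ef}\|_{L^1}\le8\eta\sqrt{a_ea_f}$. The second bound in (16) follows. ∎

*Proof of the link bound in Theorem IV.2.* For $n\in\mathbb Z$, let $\mathcal E_n=\{e:N^{6n}\le a_e<N^{6n+12}\}$. Every edge belongs to exactly two of these classes.

For the class $\mathcal E_n$, choose $T=N^{4-6n}$ and $\eta=N^{-14-6n}/16$. If $e,f\in\mathcal E_n$, the last two terms of (16) sum to at most $N^{-2}$. There are at most $N^2/2$ edges, so a nonnegative matrix with entries at most $N^{-2}$ has norm at most $1/2$. By Lemma A.1, the principal submatrix of $\mathbf M$ on $\mathcal E_n$ has norm at most
$$
4\ln(64N^{20})+\tfrac12\le104\ln N+\tfrac12 .
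$$

If two edges share no class, their weights differ by a factor greater than $N^6$. The first bound in (16), together with symmetry, then gives $M_{ef}\le N^{-2}$. For a nonnegative unit vector $\mathbf v$, we conclude that
$$
\mathbf v^\top\mathbf M\mathbf v\le\big(104\ln N+\tfrac12\big)\sum_n\sum_{e\in\mathcal E_n}v_e^2+\tfrac12=208\ln N+\tfrac32\le211\ln N .
$$
Taking $\mathbf v$ to be the positive eigenvector of $\mathbf M$ completes the proof. ∎

## Appendix B: The Heat Kernel of the Ring

**Lemma B.1 (Ring estimates).** *On the unweighted ring with nodes $0,\dots,N-1$, the following hold.*

*(a) There is an absolute constant $c_2>0$ such that $p_t(i,j)\ge c_22^{-m}$ whenever $m\in\mathbb Z_{\ge0}$, $|i-j|<2^{m+1}$ and $\frac23 4^m\le t\le\frac43 4^m$.*

*(b) As $N\to\infty$, $\int_0^\infty\|\partial_t\mathbf p_t^0\|_1\,\mathrm dt=\big(\sqrt{8/(\pi\mathrm e)}+o(1)\big)\ln N$.*

*Proof.* Let $\lambda(\omega)=2-2\cos\omega$. The heat kernel of the infinite path is
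$$
h_t(r)=\frac1{2\pi}\int_{-\pi}^\pi\mathrm e^{-t\lambda(\omega)}\mathrm e^{\mathrm ir\omega}\,\mathrm d\omega,
$$
which is positive for $t>0$. The ring kernel is its periodization, $p_t(i,j)=\sum_{n\in\mathbb Z}h_t(i-j+nN)$.

Put $g(y)=(4\pi)^{-1/2}\mathrm e^{-y^2/4}$. Substitute $\omega=\omega'/\sqrt t$ and use $4\omega^2/\pi^2\le\lambda(\omega)\le\omega^2$. Dominated convergence gives, uniformly in $r$ as $t\to\infty$,
$$
t^{1/2}h_t(r)-g(r/\sqrt t)\to0,\qquad t^{3/2}\partial_th_t(r)-g''(r/\sqrt t)\to0. \tag{18}
$$

(a) We have $p_t(i,j)\ge h_t(i-j)$. The first limit in (18) proves the claim for large $m$. Positivity and continuity of $h_t$ cover the finitely many remaining values of $m$.

(b) Estimating the Fourier integral directly, and also after two integrations by parts, gives
$$
|\partial_th_t(r)|\le c_3\min\{t^{-3/2},\ t^{-1/2}r^{-2}\},\qquad t\ge1, \tag{19}
$$
with $c_3$ absolute. By (18), (19) and dominated convergence,
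$$
t\,\|\partial_th_t\|_1\to\int_{\mathbb R}|g''|=4\max|g'|=\sqrt{\frac2{\pi\mathrm e}} .
$$

By (19), periodization changes $\|\partial_th_t\|_1$ by at most
$$
2\sum_{|r|\ge N/2}|\partial_th_t(r)|=O\Big(\frac1{N\sqrt t}\Big),
$$
whose integral over $[1,N^2]$ is $O(1)$. Therefore
$$
\int_1^{N^2}\|\partial_t\mathbf p_t^0\|_1\,\mathrm dt=\Big(2\sqrt{\tfrac2{\pi\mathrm e}}+o(1)\Big)\ln N .
$$

The interval $[0,1]$ contributes at most $4$, because $\|\mathbf L\mathbf p_t^0\|_1\le4$. For $t\ge N^2$, the discrete Fourier expansion gives $\|\partial_t\mathbf p_t^0\|_1\le\sum_{l\ge2}\lambda_l\mathrm e^{-\lambda_lt}$. This range contributes at most $\sum_{l\ge2}\mathrm e^{-\lambda_lN^2}\le2\sum_{n\ge1}\mathrm e^{-16n^2}$, which is bounded independently of $N$. ∎
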